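# Where Does the Weak Heredity `sail` Path Start? Exact Asymptotics for a Balanced Exposure and Many Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `sail` method starts its regularization path at a closed-form value $\lambda_{\max}$, which is the same under strong and weak heredity. This value comes from first-order conditions for a nonconvex objective. We ask whether the empty model is really optimal there, and what replaces it if not. We assume a balanced binary exposure, $p=n^{d+o(1)}$ i.i.d. covariates ($d>1$) with a sub-Gaussian basis, unit penalty weights, and a Gaussian response with finitely many main effects and no interaction.

For pure noise and a centered basis, $\lambda_{\max}$ is correct under strong heredity. Under weak heredity it is too small by an explicit factor once the noise level passes a sharp threshold. With uncentered B-splines, the weak heredity path starts at order $(\log p/n)^{1/4}$ instead of $(\log p/n)^{1/2}$.

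We also find the limit of the estimated exposure effect. Take a mean-zero basis, form the products before centering, and let the response variance be large enough. At small multiples of the usual penalty level, the weak heredity global minimizer then estimates a true effect $\beta^*\ne0$ by nearly $\beta^*+\sigma^2/\beta^*$, and diverges if $\beta^*=0$. The strong heredity estimate remains consistent.

**Keywords:** Gene-environment interaction; Weak heredity; Regularization path; Nonconvex penalty; Reverse regression.

## 1. Introduction

Many studies measure one exposure of interest and a large number of covariates that might modify its effect. Bhatnagar et al. (2023) proposed `sail` for such data. The method is fitted along a decreasing sequence of penalties. The first of these is derived as the smallest penalty at which every coefficient vanishes, and is found to be the same under strong and weak heredity (their Sections B.3 and B.4.1).

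That derivation identifies when zero solves the subgradient equations. We ask when zero minimizes the objective, and what the minimizer does below that point. For a balanced binary exposure, polynomially many i.i.d. covariates and a sparse additive truth, we make three contributions.

First, for centered bases we reduce the global minimizer to a minimization over one angle (Theorem 1). Second, for pure noise we locate the start of the weak heredity path, including the constant (Theorems 2 and 3). Third, we show that in an explicit parameter range no stationary point that improves on the empty model is consistent (Theorem 4).

### 1.1. The model

Let $Y,X_E\in\mathbb R^n$ be the response and the exposure. Let $\Psi_j\in\mathbb R^{n\times m}$ be the basis expansion of covariate $j$, and $\widetilde\Psi_j$ its row-wise product with $X_E$. For $n$-vectors write $\langle u,v\rangle=u^\top v/n$ and $\|v\|^2=\langle v,v\rangle$. For coefficient vectors, $|\cdot|$ is the Euclidean norm.

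The parameters are $\Phi=(\beta,\theta_1,\dots,\theta_p,\gamma_1,\dots,\gamma_p)$, where $\beta$ is the exposure effect. The interaction coefficients are

$$\tau_j=\gamma_j\beta\theta_j\quad\text{(strong heredity)},\qquad \tau_j=\gamma_j(\beta\mathbf 1_m+\theta_j)\quad\text{(weak heredity)}.$$

Let $R$ be the vector $Y-\beta X_E-\sum_j\Psi_j\theta_j-\sum_j\widetilde\Psi_j\tau_j$, centered at its mean. With unit weights, $\lambda>0$ and a fixed $\alpha\in(0,1)$, the objective is

$$Q(\Phi)=\tfrac12\|R\|^2+\operatorname{pen}(\Phi),\qquad \operatorname{pen}(\Phi)=\lambda(1-\alpha)\Big(|\beta|+\sum_j|\theta_j|\Big)+\lambda\alpha\sum_j|\gamma_j|.$$

Hats refer to any global minimizer. Zero solves the subgradient equations exactly when $\lambda$ is at least

$$\lambda_{\max}=\frac1{1-\alpha}\max\Big\{|\langle X_E,Y-\bar Y\rangle|,\ \max_j\tfrac1n|\Psi_j^\top(Y-\bar Y)|\Big\}.$$

The path of global minimizers starts at

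$$\lambda^\star=\inf\{\lambda:\ 0\text{ minimizes }Q\}\ \ge\ \lambda_{\max}.$$

### 1.2. Toy example

Take weak heredity, a linear basis, $X_E\in\{\pm1\}^n$ and $\theta=0$. The fit is $\beta X_E\circ(\mathbf 1+\sum_j\gamma_jX_j)$. It interpolates $Y$ when

$$\sum_j\gamma_jX_j=X_E\circ(Y/\beta-X_E).$$

As $\beta\to\infty$, the right side tends to $-\mathbf 1$. So when $p>n$, the multipliers needed to interpolate have a limiting price that does not depend on $Y$, whereas the empty model costs $\frac12\|Y-\bar Y\|^2$.

For finite $\beta$, the price turns out to be nearly proportional to $\|Y/\beta-X_E\|$. Minimizing this over $1/\beta$ regresses the exposure on the response. This explains the reverse regression limit found below.

### 1.3. Related work

The product parametrization is due to Choi et al. (2010). Their oracle theorem, like that of Bhatnagar et al. (2023), concerns a well-behaved local minimizer with fewer parameters than observations. For hierarchical interactions with $p>n$, Zhao and Leng (2016) and She et al. (2018) give error bounds for convex penalties, and Ye and Yang (2019) give minimax rates. Zhang and Zhang (2012) study global minimizers of separable concave penalties through null consistency, the requirement that pure noise be fitted by zero. Our question about $\lambda^\star$ is of that kind, for a nonseparable penalty. We know of no earlier analysis of the global minimizer of weak heredity `sail`.

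Several of our tools have precedents. The order of the $\ell_1$ cost of representing a vector by random columns is known from Litvak et al. (2005) and Wojtaszczyk (2010). Wang et al. (2022) obtain the sharp constant for Gaussian designs. Our proof of Lemma 1 uses truncated importance weights, as in Chatterjee and Diaconis (2018). That penalties on factors induce fractional powers is discussed by Hoff (2017), and the scalar problem in Theorem 3 is the half-thresholding problem of Xu et al. (2012). Reverse regression is classical (Frisch, 1934).

Section 2 states the results, Section 3 discusses them, and Appendix A contains the proofs.

## 2. Theory

### 2.1. Regularity conditions

We assume throughout:

**(C1)** $X_E\in\{-1,1\}^n$ is nonrandom and its entries sum to zero.

**(C2)** The $np$ rows of $\Psi_1,\dots,\Psi_p$ are i.i.d. from a fixed sub-Gaussian law on $\mathbb R^m$, with mean $\mu$ and positive definite covariance $\Sigma$. Moreover, $\log p/\log n\to d\in(1,\infty)$.

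**(C3)** $Y=\beta_0^*\mathbf 1+\beta^*X_E+\sum_{j\le k}\Psi_j\theta_j^*+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I)$ is independent of the design. The coefficients, $k$ and $\sigma>0$ are fixed.

Both heredity models are therefore correctly specified. Replacing $Y$ by $-Y$ if necessary, we take $\beta^*\ge0$. *Pure noise* means $\beta^*=0$ and $k=0$. Limits of random quantities are in probability.

The results depend on how the interaction columns are formed. We treat three designs.

- **(D1)** $\widetilde\Psi_j=X_E\circ\Psi_j$ and $\mu=0$.
- **(D2)** $\widetilde\Psi_j=X_E\circ(\Psi_j-\bar\Psi_j)$, where $\bar\Psi_j$ holds the sample column means and $\mu$ is arbitrary.
- **(D3)** $\widetilde\Psi_j=X_E\circ\Psi_j$ and $\mathbf 1_m^\top\mu\ne0$.

Algorithms 3 and 4 of Bhatnagar et al. (2023), as printed, form the products before centering. This gives (D1) for a mean-zero basis, and (D3) for B-splines with fixed knots and one basis function omitted. Centering first gives (D2).

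Let $s_M^2$ be the largest eigenvalue of $\Sigma$, and let $s_I^2=\mathbf 1_m^\top\Sigma\mathbf 1_m$. Put

$$r=\sqrt{\frac{2\log(p/n)}n},\qquad D=\sqrt{\frac d{d-1}},\qquad \rho=\frac{\alpha\,s_M}{(1-\alpha)s_I}.$$

Our first lemma shows that irrelevant columns can imitate a given unit vector at $\ell_1$ cost $1/r$.

**Lemma 1.** *Let $z_1,\dots,z_q\in\mathbb R^n$, with $q\ge p/4$, have i.i.d. entries from a fixed sub-Gaussian law with mean 0 and variance 1. Let $h$ be nonrandom, with $\|h\|=1$ and $\max_i|h_i|\le2\log n$. Uniformly in $h$:*

*(a) For fixed $A>0$, $P(\langle h,z_1\rangle>Ar)=(p/n)^{-A^2+o(1)}$.*

*(b) With probability tending to one, there is a probability vector $\pi$ with $\max_j\pi_j\le5/n$ and $\|r^{-1}\sum_j\pi_jz_j-h\|=o(1)$.*

### 2.2. The estimated exposure effect

Let $\lambda$, which may depend on the data, satisfy $\lambda/r\to L\in(0,\infty)$. Define

$$\ell=L(1-\alpha)/s_M,\qquad a=L\alpha/s_I=\rho\ell .$$

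Let $H_\ell(u)$ be the Huber function, equal to $u^2/2$ for $0\le u\le\ell$ and to $\ell u-\ell^2/2$ for $u\ge\ell$. Let $\phi_0=\arctan(\sigma/\beta^*)\in(0,\pi/2]$. For $\phi\in[0,\phi_0]$ set

$$u(\phi)=\sigma\cos\phi-\beta^*\sin\phi,\qquad \Gamma(\phi)=a\,y(\phi)+H_\ell(u(\phi)),$$

with $y(\phi)$ as in Table 1.

| Design | $y(\phi)$ | $b(\phi)$ |
|---|---|---|
| (D1) | $\sin\phi$ | $\beta^*+\sigma\tan\phi$ |
| (D2) | $\tan\phi$ | $\beta^*+u(\phi)\sin\phi$ |

*Table 1. The scaled $\ell_1$ norm $y$ of the multipliers and the exposure effect $b$ at angle $\phi$. We set $\tan(\pi/2)=\infty$.*

**Theorem 1.** *Assume (D1) or (D2), and $\lambda/r\to L\in(0,\infty)$.*

*(a) Under strong heredity, $\hat\beta\to\beta^*$.*

*(b) Under weak heredity, $\min Q\to\min\Gamma$. The pair $(|\hat\beta|,\|\hat R\|)$ approaches the set*

$$\big\{\big(b(\phi),\ \min\{u(\phi),\ell\}\big):\ \phi\text{ minimizes }\Gamma\big\}$$

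*in the compact space $[0,\infty]^2$. If $\beta^*>0$, then $P(\hat\beta>0)\to1$.*

**Corollary 1.** *Assume weak heredity, (D1) and $\lambda/r\to L\in(0,\infty)$.*

*(i) If $\sigma^2+\beta^{*2}\le\rho^2$, then $\hat\beta\to\beta^*$ for every $L$. This also holds under (D2).*

*(ii) Suppose $\sigma^2+\beta^{*2}>\rho^2$ and $\beta^*>0$. For each $\delta>0$ and all sufficiently small $L$,*

$$P\Big(\Big|\hat\beta-\Big(\beta^*+\frac{\sigma^2}{\beta^*}\Big)\Big|<\delta\Big)\to1 .$$

*(iii) Suppose $\beta^*=0$. If $a>H_\ell(\sigma)$, then $\hat\beta\to0$. If $a<H_\ell(\sigma)$, then $|\hat\beta|\to\infty$ and $\|\hat R\|\to0$.*

*(iv) Suppose $0<\beta^*<\sigma\le\ell$. If $2a>\sigma^2+\beta^{*2}$, then $\hat\beta\to\beta^*$. If $2a<\sigma^2+\beta^{*2}$, then $\hat\beta\ge\frac12(\beta^*+\sigma^2/\beta^*)-o_P(1)$.*

The limit in (ii) is the reciprocal of the slope from regressing $X_E$ on $\beta^*X_E+\varepsilon$. It is never below $2\sigma$, and it grows without bound as the true effect tends to zero. Part (iv) shows that consistency can be lost in a single jump.

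### 2.3. The start of the path

**Theorem 2.** *Assume pure noise, and (D1) or (D2). Let $\kappa=2$ under (D1) and $\kappa=4$ under (D2), and put $t_0=\sigma/(\kappa\rho D)$.*

*(a) Under strong heredity, $P(\lambda^\star=\lambda_{\max})\to1$.*

*(b) Under weak heredity, $\lambda^\star/\lambda_{\max}\to\max(1,t_0)$. If $t_0<1$, then $P(\lambda^\star=\lambda_{\max})\to1$.*

For example, take a linear basis, $p=n^2$, $\sigma=1$ and $\alpha=0.1$. The limiting ratio is about $3.18$ under (D1) and $1.59$ under (D2).

When $t_0>1$ in (D1), the limiting path has only two states. At $\lambda=t\lambda_{\max}$ with fixed $t>t_0$, the empty model is optimal. For every fixed $t\in(0,t_0)$, the minimizer asymptotically interpolates the noise and its exposure effect diverges. This follows from Corollary 1(iii), because $H_\ell(\sigma)/\ell$ is strictly decreasing in $\ell$.

Under (D3), even the order of $\lambda_{\max}$ is wrong.

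**Theorem 3.** *Assume (D3), and define*

$$\lambda_c=\sqrt{\frac{2\sigma^3s_I\,r}{27\,\alpha(1-\alpha)}},\qquad M_t(\omega)=\tfrac12(\sigma-\omega)_+^2+t\,(2\sigma/3)^{3/2}\sqrt\omega\quad(\omega\ge0).$$

*(a) Under weak heredity, suppose $\lambda/\lambda_c\to t\in(0,1)$. Then $M_t$ has a unique minimizer $\omega_t\in(2\sigma/3,\sigma)$, and*

$$\|\hat R\|\to\sigma-\omega_t,\qquad r\hat\beta^2\to\frac{\alpha\,\omega_t}{(1-\alpha)s_I}.$$

*If instead $\lambda/\lambda_c\to0$, then $\|\hat R\|\to0$.*

*(b) For pure noise, $\lambda^\star/\lambda_c\to1$ under weak heredity. In contrast, $\lambda_{\max}$ and the strong heredity value of $\lambda^\star$ are both $O_P(r)$.*

So in (D3) the two starting points differ by a factor of order $(n/\log p)^{1/4}$, for every $\alpha$ and $\sigma$.

### 2.4. Local solutions

Blockwise coordinate descent need not find a global minimizer. When started at zero it keeps $Q\le Q(0)$, and its fixed points solve the subgradient equations. The next result covers all such points.

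**Theorem 4.** *Assume weak heredity, (D1) or (D2), and $\lambda/r\to L\in(0,\infty)$ with $a<\beta^*\min(\ell,\sigma)$. There is a $\delta>0$ such that, with probability tending to one, every solution of the subgradient equations with $Q(\Phi)\le Q(0)$ satisfies*

$$\max\{|\beta-\beta^*|,\ \max_j|\gamma_j|\}\ge\delta .$$

The true multipliers are zero, so none of these points is consistent, even in the maximum norm.

## 3. Discussion

Under weak heredity, one coefficient sets the price of all $p$ interactions. Inflating it costs little, and the saving is shared by every interaction that helps to fit the noise. Under strong heredity each interaction must also pay for its own main effect, which prevents this in (D1) and (D2).

Within our setting there is a simple safeguard. Center the basis before forming products, and choose $\alpha$ so that $\rho$ is at least the standard deviation of the response. Corollary 1(i) then applies, and $t_0<1$ in Theorem 2. Since $s_I\le\sqrt m\,s_M$, the choice $\alpha/(1-\alpha)\ge\sqrt m$ suffices for a response of unit variance.

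Our results do not cover dependent covariates, true interactions, continuous exposures or adaptive weights. They require $p\gg n$, so they do not conflict with fixed-dimension theory. Some error terms vanish only logarithmically, and we have not assessed the constants in finite samples. For strong heredity under (D3), we determine only the order of $\lambda^\star$.

## A. Proofs

Table 2 collects the notation.

| Symbol | Meaning |
|---|---|
| $Z_j$ | $\Psi_j-\mathbf 1\mu^\top$ |
| $Z\theta,\ Z\tau$ | $\sum_jZ_j\theta_j,\ \sum_jZ_j\tau_j$ |
| $w$ | the vector with blocks $w_j=(\theta_j,\tau_j)$ |
| $\mathbf Zw$ | $Z\theta+X_E\circ Z\tau$ |
| $\Pi$ | the projection orthogonal to $\mathbf 1$ and $X_E$ |
| $\xi$ | $\Pi\varepsilon/\lVert\Pi\varepsilon\rVert$ |
| $\mathcal S$ | the circle $\{v_1\xi+v_2X_E:v_1^2+v_2^2=1\}$ |
| $f$ | the centered fit $Y-\bar Y-R$ |
| $e,\ x,\ y$ | $\lVert R\rVert,\quad rs_M\sum_j\lvert\theta_j\rvert,\quad rs_I\sum_j\lvert\gamma_j\rvert$ |
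| $\lvert\zeta\rvert_\Sigma$ | $(\zeta^\top\Sigma\zeta)^{1/2}$ |

*Table 2. Notation used in the proofs.*

We work on events of probability tending to one, on which each $o_P(1)$ term is bounded by a deterministic null sequence, and we write $o(1)$ for such terms. To prove convergence, it then suffices to identify the limit points along any sequence of data sets from these events. The letter $C$ denotes a constant not depending on $n$.

The vectors $\mathbf 1,X_E,\xi$ are orthonormal. Every element of $\mathcal S\cup(X_E\circ\mathcal S)$ has norm 1 and entries bounded by $2\log n$, so Lemma 1 applies to it conditionally on $\varepsilon$. Also $\|\varepsilon-\sigma\xi\|\to0$, $\langle\xi,Y\rangle\to\sigma$ and $\langle X_E,Y\rangle\to\beta^*$.

In all three designs $\Pi f=\Pi\mathbf Zw$. In (D2), $\widetilde\Psi_j$ is the projection of $X_E\circ Z_j$ orthogonal to $X_E$. Finally,

$$Q(\Phi)-Q(0)=\tfrac12\|f\|^2-\langle Y-\bar Y,f\rangle+\operatorname{pen}(\Phi).\tag{1}$$

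### A.1. Lemma 1 proof

Let $\Lambda$ be the cumulant generating function of one entry, and let $\nu=Ar$. Define a law $\widetilde P$ for a column $z$ by the density

$$W=\exp\Big\{\nu h^\top z-\sum_i\Lambda(\nu h_i)\Big\}.$$

We have $\nu\max_i|h_i|\to0$. Hence $\sum_i\Lambda(\nu h_i)=(\frac12+o(1))n\nu^2$. Under $\widetilde P$ the entries are independent, with means $(1+o(1))\nu h_i$ and variances at most 2. Since $n\nu^2=2A^2\log(p/n)\to\infty$, Chebyshev's inequality gives, in $\widetilde P$-probability,

$$\langle h,z\rangle/\nu\to1,\qquad \log W/\log(p/n)\to A^2.\tag{2}$$

(a) On $\{\langle h,z\rangle>Ar\}$ we have $W\ge(p/n)^{A^2+o(1)}$. As $EW=1$, the upper bound follows. For the lower bound, tilt at any $A'>A$. By (2), the probability equals $\widetilde E[W^{-1};\langle h,z\rangle>Ar]\ge(p/n)^{-A'^2+o(1)}$. Let $A'\downarrow A$.

(b) Fix $A<1$, and let $V_j=W_j1\{W_j\le p/n\}$, where $W_j=W(z_j)$. By (2), $EV_j=\widetilde P(W\le p/n)\to1$. Also $EV_j^2\le p/n$. Therefore $q^{-1}\sum_jV_j\to1$.

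The covariance of $z$ under $\widetilde P$ is at most $2I$, so Cauchy–Schwarz gives

$$\big\|\widetilde E[(z-\widetilde Ez)1\{W\le p/n\}]\big\|\le\sqrt{2/n}=o(\nu).$$

Thus $\|EV_jz_j-\nu h\|=o(\nu)$. Moreover,

$$E\Big\|\frac1q\sum_jV_jz_j-EV_1z_1\Big\|^2\le\frac{p}{qn}\,\widetilde E\|z\|^2\le\frac{12}n=o(\nu^2).$$

Put $\pi_j=V_j/\sum_lV_l$. Then $\max_j\pi_j\le5/n$ with probability tending to one, and $\|r^{-1}\sum_j\pi_jz_j-Ah\|\to0$. Let $A\uparrow1$ sufficiently slowly. ∎

### A.2. Two auxiliary lemmas

**Lemma 2.** *(a) Uniformly over $h\in\mathcal S\cup(X_E\circ\mathcal S)$ and $\zeta=(\zeta_1,\dots,\zeta_p)$,*

$$|\langle h,Z\zeta\rangle|\le(D+o(1))\,r\sum_j|\zeta_j|_\Sigma,\tag{3}$$

$$|\langle h,Z\zeta\rangle|\le(1+o(1))\,r\sum_j|\zeta_j|_\Sigma+o(1)|\zeta|.\tag{4}$$

*(b) There is a $c>0$ such that, with $N=\lfloor c/r^2\rfloor$, for all $w$ and all index sets $J$ with $|J|\le N$,*

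$$|w|\le C\Big(\|\Pi\mathbf Zw\|+r\sum_{j\notin J}|w_j|\Big),\qquad \|\mathbf Zw\|\le C\Big(|w|+r\sum_j|w_j|\Big).\tag{5}$$

*Proof.* (a) Let $g_j$ be the supremum of $\langle h,Z_j\zeta_j\rangle$ over the stated $h$ and over $|\zeta_j|_\Sigma=1$. It is the larger of the operator norms of two $2\times m$ matrices. For each $\eta>0$ it is therefore at most $1+\eta$ times a maximum over a net whose size depends only on $\eta$ and $m$. Lemma 1(a) then gives

$$P(g_j>Ar\mid\varepsilon)\le(p/n)^{-A^2+o(1)}.$$

Since $p=(p/n)^{D^2+o(1)}$, a union bound proves (3).

For fixed $A>1$, the expected number of indices with $g_j>Ar$ is at most $n(p/n)^{1-A^2+o(1)}$. By (3), each has $g_j^2\le Cr^2$. Hence $\sum_jg_j^21\{g_j>Ar\}\to0$. Apply Cauchy–Schwarz on these indices and let $A\downarrow1$ slowly. This proves (4).

(b) We use Theorem 5.65 of Vershynin (2012). It states that an $n'\times p'$ matrix with independent isotropic sub-Gaussian rows, divided by $\sqrt{n'}$, has restricted isometry constant at most $1/2$ at sparsity $s$, with probability at least $1-2\exp(-c'n')$, provided $n'\ge C's\{1+\log(p'/s)\}$. The constants depend only on the sub-Gaussian norm.

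On the two exposure groups, $\mathbf Zw$ equals $Z(\theta+\tau)$ and $Z(\theta-\tau)$. Apply the theorem to each group after whitening. For small $c$, this shows that $\|\mathbf Zw\|/|w|$ lies between two positive constants whenever $w$ has at most $2N$ nonzero blocks. For such $w$, (3) gives $\|(I-\Pi)\mathbf Zw\|\le C\sqrt c\,|w|$. After decreasing $c$, the two-sided bound holds for $\Pi\mathbf Z$ as well.

Now argue as in Candès et al. (2006). Sort the blocks outside $J$ by decreasing norm, and cut them into sets $J_1,J_2,\dots$ of size $N$. Then

$$\sum_{i\ge2}|w_{J_i}|\le N^{-1/2}\sum_{j\notin J}|w_j|.$$

Apply the sparse bounds to $w_{J\cup J_1}$ and to each remaining $w_{J_i}$. The triangle inequality gives (5). ∎

**Lemma 3.** *Let $\lambda/r\to L\in(0,\infty)$. Uniformly over $\{\Phi:Q(\Phi)\le Q(0)\}$ and $v\in\mathcal S$, the quantities $e,x,y,\|f\|$ are bounded, and*

$$|w|\le C\{\|f\|+x+(1+|\beta|)y\},\tag{6}$$

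$$|\langle v,Z\theta\rangle|\le x+o(1)(1+|\beta|),\qquad |\langle v,X_E\circ Z\tau\rangle|\le|\beta|y+o(1)(1+|\beta|).\tag{7}$$

*Under strong heredity, the term $|\beta|y$ in (7) can be omitted.*

*Proof.* Boundedness follows from $Q(0)\le C$ and

$$Q(\Phi)\ge\tfrac12e^2+(\ell+o(1))x+(a+o(1))y.\tag{8}$$

Let $J=\{j:|\theta_j|>\sqrt r\}$. Then $|J|\le Cr^{-3/2}\le N$. For $j\notin J$,

$$|\tau_j|_\Sigma\le|\gamma_j|(s_I|\beta|+s_M\sqrt r)\ \ \text{(weak)},\qquad |\tau_j|_\Sigma\le|\gamma_j||\beta|s_M\sqrt r\ \ \text{(strong)}.$$

So (5) gives (6), and in particular $|w|\le C(1+|\beta|)$. The blocks in $J$ satisfy

$$r\sum_{j\in J}|\tau_j|\le r|J|^{1/2}|w|\le Cr^{1/4}(1+|\beta|).$$

Substituting these bounds into (4) gives (7). ∎

### A.3. Theorem 1 proof

**Upper bound.** Split the indices $j>k$ into three groups, each of size at least $p/4$. Fix $\phi\in[0,\phi_0]$ with $\phi<\pi/2$, and write $b,u,y$ for $b(\phi),u(\phi),y(\phi)$.

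Put $v=\cos\phi\,\xi-\sin\phi\,X_E$. Let $v'=v$ in (D1) and $v'=\xi$ in (D2). Table 1 gives, in both designs,

$$(\beta^*-b)X_E+\sigma\xi=uv+byv'.$$

Set $\beta=b$, and $\theta_j=\theta_j^*$ for $j\le k$. Let $\zeta$ be a leading unit eigenvector of $\Sigma$.

- In the first group, take $\pi$ from Lemma 1(b) for $z_j=Z_j\zeta/s_M$ and $h=v$. Set $\theta_j=(u-\ell)_+\pi_j\zeta/(rs_M)$.
- In the second group, take $\pi$ for $z_j=Z_j\mathbf 1_m/s_I$ and $h=X_E\circ v'$. Set $\gamma_j=y\pi_j/(rs_I)$.

All other coefficients are zero. Under weak heredity, the two groups contribute $(u-\ell)_+v+o(1)$ and $byv'+o(1)$ to the centered fit. Hence $R=\min(u,\ell)v+o(1)$, and

$$Q\to\tfrac12\min(u,\ell)^2+\ell(u-\ell)_++ay=\Gamma(\phi).$$

Excluding $\phi=\pi/2$ does not change the infimum of $\Gamma$, so $\min Q\le\min\Gamma+o(1)$. Under strong heredity, the choice $\phi=0$ has $\gamma=0$ and gives $\min Q\le H_\ell(\sigma)+o(1)$.

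**A constraint on all competitors.** For $v=v_1\xi+v_2X_E\in\mathcal S$,

$$\langle v,R\rangle=v_1\sigma+v_2(\beta^*-\beta)-\langle v,Z\theta\rangle-\Big\langle v,\sum_j\widetilde\Psi_j\tau_j\Big\rangle+o(1).\tag{9}$$

The last inner product equals $\langle v,X_E\circ Z\tau\rangle$ in (D1) and $v_1\langle\xi,X_E\circ Z\tau\rangle$ in (D2). Apply (7) and maximize over $v$. Whenever $Q(\Phi)\le Q(0)$, we obtain

$$e+x\ge\Delta(\beta,y)-o(1)(1+|\beta|),\tag{10}$$

where

$$\Delta(b,y)=\begin{cases}\sqrt{\sigma^2+(b-\beta^*)^2}-|b|y&\text{in (D1)},\\[2pt] \sqrt{(\sigma-|b|y)_+^2+(b-\beta^*)^2}&\text{in (D2)}.\end{cases}$$

Under strong heredity, (10) holds with $\Delta(\beta,0)$.

**Limit points.** Let $(e,x,y,b)$ now denote a limit point of $(\hat e,\hat x,\hat y,\hat\beta)$, with $b\in[-\infty,\infty]$. We use the inequality

$$\tfrac12e^2+\ell x\ge H_\ell(e+x),\tag{11}$$

in which equality holds only if $e=\min(e+x,\ell)$.

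Under strong heredity, (10) forces $b$ to be finite and $e+x\ge\{\sigma^2+(b-\beta^*)^2\}^{1/2}$. By (8), (11) and the upper bound, $H_\ell(e+x)+ay\le H_\ell(\sigma)$. Hence $b=\beta^*$, $y=0$ and $x=(\sigma-\ell)_+$. This proves (a).

Under weak heredity, (8) and the upper bound give

$$\tfrac12e^2+\ell x+ay\le\min\Gamma\le\Gamma(\phi_0)=a\,y(\phi_0).\tag{12}$$

So $y=y(\phi)$ for some $\phi\in[0,\phi_0]$.

Suppose first that $b$ is finite. We have $(b-\beta^*)^2\ge(|b|-\beta^*)^2$, strictly if $b<0<\beta^*$. Cauchy–Schwarz against $(\cos\phi,\sin\phi)$ gives

$$\Delta(b,y)\ge\begin{cases}\sigma\cos\phi+(|b|-\beta^*)\sin\phi-|b|\sin\phi=u(\phi)&\text{in (D1)},\\ (\sigma-|b|\tan\phi)\cos\phi+(|b|-\beta^*)\sin\phi=u(\phi)&\text{in (D2)}.\end{cases}$$

In either design, equality requires $|b|=b(\phi)$, and also $b>0$ when $\beta^*>0$.

By (10) and (11), the left side of (12) is at least $\Gamma(\phi)$. Therefore $\phi$ minimizes $\Gamma$. Since $H_\ell$ is strictly increasing, $e+x=\Delta(b,y)=u(\phi)$ and equality holds in (11). This gives $|b|=b(\phi)$, $e=\min\{u(\phi),\ell\}$ and $x=(u(\phi)-\ell)_+$.

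Now suppose that $|b|=\infty$, and divide (10) by $|\hat\beta|$. In (D2) this gives a contradiction. In (D1) it gives $y\ge1$, so $\phi=\phi_0=\pi/2$. Then (12) forces $e=x=0$ and $\Gamma(\pi/2)=\min\Gamma$, which is the stated conclusion for this angle.

In every case the left side of (12) equals $\min\Gamma$, so $\min Q\to\min\Gamma$. ∎

### A.4. Corollary 1 proof

Use $y=\sin\phi\in[0,y_0]$ as the variable, where $y_0=\sigma/(\sigma^2+\beta^{*2})^{1/2}$. The function

$$K(y)=\rho y+u=\rho y+\sigma\sqrt{1-y^2}-\beta^*y$$

is strictly concave, with $K(0)=\sigma$ and $K(y_0)=\rho y_0$.

(i) Here $\rho y_0\ge\sigma$. Since $H_\ell$ is $\ell$-Lipschitz, $\Gamma(\phi)-\Gamma(0)\ge\ell\{K(y)-\sigma\}>0$ for $0<y<y_0$. At the endpoint, $\Gamma(\phi_0)\ge\ell\sigma>\Gamma(0)$. So 0 is the only minimizer. Passing to (D2) increases $\Gamma$ without changing $\Gamma(0)$.

(ii) Here $y_0$ is the only minimizer of $K$, and $|\Gamma/\ell-K|\le\ell/2$. The minimizers of $\Gamma$ therefore tend to $\phi_0$ as $L\downarrow0$. Finally, $b(\phi_0)=\beta^*+\sigma^2/\beta^*$.

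(iii) The map $s\mapsto H_\ell(\sqrt s)$ is concave and strictly increasing. Hence $\Gamma=ay+H_\ell(\sigma\sqrt{1-y^2})$ is strictly concave in $y\in[0,1]$. Its minimizers are endpoints, where its values are $H_\ell(\sigma)$ and $a$.

(iv) Define $\phi_1\in(0,\phi_0)$ by $\tan\phi_1=(\sigma^2-\beta^{*2})/(2\sigma\beta^*)$. Since $u\le\sigma\le\ell$,

$$\Gamma(\phi)-\Gamma(0)=\sin\phi\,\big\{a-\tfrac12(\sigma^2+\beta^{*2})\cos(\phi-\phi_1)\big\}.$$

If $2a>\sigma^2+\beta^{*2}$, this is positive for all $\phi>0$. If $2a<\sigma^2+\beta^{*2}$, it is negative at $\phi_1$, and smaller there than at any $\phi<\phi_1$. Every minimizer is then at least $\phi_1$, and $b(\phi_1)=\frac12(\beta^*+\sigma^2/\beta^*)$.

In each case the conclusion follows from Theorem 1(b). ∎

### A.5. Theorem 2 proof

For pure noise, $Y-\bar Y$ is $\sigma+o(1)$ times an element of $\mathcal S$, and $\langle X_E,Y\rangle=o(r)$. By (3),

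$$\max_j\tfrac1n|\Psi_j^\top(Y-\bar Y)|\le(D+o(1))\sigma s_Mr.$$

For the matching lower bound, apply Lemma 1(a) with any $A<D$ to the independent columns $Z_j\zeta/s_M$, where $\zeta$ is a leading unit eigenvector of $\Sigma$. The expected number of exceedances diverges, so one occurs with probability tending to one. Using (3) again for the interaction columns, we have in all three designs

$$\frac{\lambda_{\max}}r\to\frac{D\sigma s_M}{1-\alpha},\qquad \max_j\tfrac1n|\widetilde\Psi_j^\top(Y-\bar Y)|\le Cr.\tag{13}$$

Take $\lambda=t\lambda_{\max}$ with fixed $t\ge1$. Then $\ell=tD\sigma>\sigma$ and $a=t\rho D\sigma$, so

$$\Gamma(\phi)-\Gamma(0)=a\,y(\phi)-\tfrac12\sigma^2\sin^2\phi .$$

The maximum of $\sin^2\phi/\{2y(\phi)\}$ is $1/\kappa$. If $t<t_0$, then $\min\Gamma<\sigma^2/2=\lim Q(0)$. By Theorem 1(b), $\lambda^\star\ge t\lambda_{\max}$ under weak heredity.

Now suppose that $t>t_0$, or that heredity is strong. Section A.3 shows that $\hat\beta,\hat x,\hat y\to0$. By (1) and (7), $\frac12\|\hat f\|^2\le\langle Y-\bar Y,\hat f\rangle\to0$. Then (6) gives $|\hat w|\to0$. In particular $\max_j|\hat\theta_j|\to0$, so $|\hat\tau_j|\le o(1)|\hat\gamma_j|$ uniformly in $j$.

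By (13) and the definition of $\lambda_{\max}$,

$$\langle Y-\bar Y,\hat f\rangle\le\lambda_{\max}(1-\alpha)\Big(|\hat\beta|+\sum_j|\hat\theta_j|\Big)+o(r)\sum_j|\hat\gamma_j|\le\operatorname{pen}(\hat\Phi).$$

So (1) gives $Q(\hat\Phi)\ge Q(0)$, that is, $\lambda^\star\le t\lambda_{\max}$. We may take $t=1$ under strong heredity or when $t_0<1$. Otherwise let $t$ approach $t_0$ in the two bounds. ∎

### A.6. Theorem 3 proof

Write $B=|\beta|+\sum_j|\theta_j|+\sum_j|\gamma_j|$. We first consider weak heredity with $\lambda/\lambda_c\to t\in(0,\infty)$, and put $\omega=|\beta|y$.

**Lower bound.** If $Q(\Phi)\le Q(0)$, then $B\le Cr^{-1/2}$. Hence $r\sum_j|w_j|\le Cr(B+B^2)\le C$, and (5) gives $|w|\le C$. It follows that $r\sum_j|\theta_j|=o(1)$ and

$$r\sum_j|\tau_j|_\Sigma\le\omega+CrB=\omega+o(1).$$

Since $\xi$ is orthogonal to $\mathbf 1$ and $X_E$, (4) yields $e\ge\langle\xi,R\rangle\ge\sigma-\omega-o(1)$. By the arithmetic-geometric mean inequality,

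$$\operatorname{pen}(\Phi)\ge\lambda(1-\alpha)|\beta|+\lambda\alpha\sum_j|\gamma_j|\ge2\lambda\sqrt{\frac{\alpha(1-\alpha)\omega}{rs_I}}=(t+o(1))\Big(\frac{2\sigma}3\Big)^{3/2}\sqrt\omega.\tag{14}$$

Thus $Q(\Phi)\ge M_t(\omega)-o(1)$.

**Upper bound.** The true parameter has $Q\to M_t(0)$. For $\omega\in(0,\sigma]$, set $\theta=\theta^*$ and

$$\beta=\sqrt{\frac{\alpha\omega}{(1-\alpha)s_Ir}},\qquad G=\frac{\omega}{rs_I\beta}.$$

Use the three groups of Section A.3, with $z_j=Z_j\mathbf 1_m/s_I$.

- In the first group, set $\gamma_j=G\pi_j/2$, with $\pi$ from Lemma 1(b) for $h=X_E\circ\xi$.
- In the second, set $\gamma_j=-G\pi_j/2$, with $\pi$ for $-h$.
- In the third, of size $q$, set $\gamma_j=(\beta^*/\beta-1)/(q\,\mathbf 1_m^\top\mu)$.

Set $\gamma_j=0$ for $j\le k$. The exposure and interaction terms add up to

$$\beta\Big(1+\mathbf 1_m^\top\mu\sum_j\gamma_j\Big)X_E+\beta s_I\,X_E\circ\sum_j\gamma_jz_j=\beta^*X_E+\omega\xi+o(1).$$

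Here the third group contributes only $O_P(\beta/\sqrt q)$ to the second sum, and $O(\lambda)$ to the penalty. Hence $Q\to M_t(\omega)$. Together with the lower bound, this shows that $\min Q\to\min M_t$.

**Part (a).** On $[0,\sigma]$,

$$M_t(\omega)-M_t(0)=\sqrt\omega\,\big\{t(2\sigma/3)^{3/2}-(\sigma\omega^{1/2}-\tfrac12\omega^{3/2})\big\}.$$

The inner difference $\sigma\omega^{1/2}-\frac12\omega^{3/2}$ has maximum $(2\sigma/3)^{3/2}$. So zero is the unique minimizer when $t>1$, and is not a minimizer when $t<1$.

For $t<1$, the derivative $M_t'$ is strictly convex on $(0,\sigma]$, negative at $2\sigma/3$ and positive at $\sigma$. This gives the unique minimizer $\omega_t$. Therefore $\hat\omega\to\omega_t$ and $\hat e\to\sigma-\omega_t$, and (14) is asymptotically an equality. The two penalty terms in (14) then have the same positive limit, which gives the limit of $r\hat\beta^2$.

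If $\lambda/\lambda_c\to0$, monotonicity in $\lambda$ gives $\min Q\le M_t(\sigma)+o(1)$ for every $t>0$. Hence $\min Q\to0$ and $\|\hat R\|\to0$.

**Part (b), weak heredity.** For $t<1$ we have $\min M_t<\lim Q(0)$, so zero is not a minimizer. For $t>1$ we have $\hat\omega\to0$ and $\hat e\to\sigma$. So $\operatorname{pen}(\hat\Phi)\to0$, which means $\hat B=o(r^{-1/2})$. By (13),

$$\langle Y-\bar Y,\hat f\rangle\le Cr(\hat B+\hat B^2)=o(\sqrt r)\hat B\le\operatorname{pen}(\hat\Phi).$$

By (1), zero is a minimizer. Thus $\lambda^\star/\lambda_c\to1$.

**Part (b), strong heredity.** Let $\lambda=Lr$. The constants below do not depend on $L$. If $Q(\Phi)\le Q(0)$, then $\delta:=rB\le C/L$. Cauchy–Schwarz gives $\sum_j|\tau_j|^{1/2}\le B^{3/2}$. With $J=\{j:|\tau_j|>r\}$, it follows that

$$r^2|J|\le\delta^{3/2},\qquad r\sum_{j\notin J}|\tau_j|\le\delta^{3/2}.$$

For large $L$ we have $\delta\le1$ and $|J|\le N$, so (5) gives $|w|\le C(\|f\|+\delta)$. By (13),

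$$\langle Y-\bar Y,f\rangle\le C\delta+C\delta^{3/4}|w|\le C'\delta+\tfrac12\|f\|^2.$$

Since $\operatorname{pen}(\Phi)\ge L\min(\alpha,1-\alpha)\delta$, (1) shows that zero is a minimizer once $L$ is a large enough constant. The claim about $\lambda_{\max}$ is part of (13). ∎

### A.7. Theorem 4 proof

Suppose the claim fails. Then along some sequence of data sets there are solutions with $Q\le Q(0)$, $\beta\to\beta^*>0$ and $\max_j|\gamma_j|\to0$. They satisfy

$$\Big\langle R,X_E+\sum_j\gamma_j\widetilde\Psi_j\mathbf 1_m\Big\rangle=\lambda(1-\alpha),\tag{15}$$

$$\tfrac1n(\Psi_j+\gamma_j\widetilde\Psi_j)^\top R\in\lambda(1-\alpha)\,\partial|\theta_j|,\tag{16}$$

$$\langle R,\widetilde\Psi_j(\beta\mathbf 1_m+\theta_j)\rangle\in\lambda\alpha\,\partial|\gamma_j|.\tag{17}$$

Put $e_1=\langle R,\xi\rangle$ and $e_2=\langle R,X_E\rangle$. By Lemma 3, $|w|$ is bounded and we may assume that $e,e_1,e_2,x,y$ converge. We use the same letters for their limits.

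The second inequality in (5) gives $|\widetilde\Psi_j^\top R|/n\le C$ for all $j$, and

$$\Big|\Big\langle R,\sum_j\gamma_j\widetilde\Psi_j\theta_j\Big\rangle\Big|\le C\max_j|\gamma_j|\to0.$$

Multiply (16) by $\theta_j$ and (17) by $\gamma_j$, and sum over $j$. This gives

$$\Big\langle R,\sum_j\Psi_j\theta_j\Big\rangle\to\ell x,\qquad \Big\langle R,\sum_j\widetilde\Psi_j\tau_j\Big\rangle\to ay .$$

Equation (16) also gives $\langle R,\Psi_j\theta_j^*\rangle\to0$ for $j\le k$. Expanding $\langle R,R\rangle$, and multiplying (15) by $\beta$, we obtain

$$e^2+\ell x+ay=\sigma e_1,\qquad \beta^*e_2+ay=0.\tag{18}$$

In particular $e_1\ge0$. Equations (7) and (9) with $v=\xi$ give

$$\sigma\le e_1+x+\beta^*y.\tag{19}$$

Next take $\pi$ from Lemma 1(b) for $z_j=Z_j\mathbf 1_m/s_I$ and $h=X_E\circ\xi$. The left side of (17) is at most $\lambda\alpha$. Sum this inequality with weights $\pi_j/(rs_I)$. The terms involving $\theta_j$ contribute at most

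$$\frac C{nr}\sum_j|\theta_j|\le\frac C{nr^2}\to0.$$

Hence $\beta^*e_1\le a$, and the hypothesis gives $e_1<\min(\ell,\sigma)$.

Multiply (19) by $e_1$ and use (18):

$$(e^2-e_1^2)+(\ell-e_1)x+(a-\beta^*e_1)y\le0 .$$

All three terms are nonnegative, and $e^2-e_1^2\ge e_2^2$. So $e_2=0$ and $x=0$, and then $y=0$ by (18). Now (19) reads $\sigma\le e_1$, a contradiction. ∎
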